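# Pure Differential Privacy with Heavy-tailed Data in Every Norm, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean estimation and Stochastic Convex Optimization (SCO) under pure $\epsilon$-Differential Privacy (DP), when the only moment information is a bound $\sigma^2$ on directional second moments. For the mean in the Euclidean norm, the optimal error $\sigma\sqrt{d/(n\epsilon)}$ is known to be attainable in polynomial time, up to logarithms, through robust estimation. We attain this error in polynomial time for the mean in **every norm**. We attain the same excess risk for SCO over **every convex body**, for a class of losses that contains all Lipschitz generalized linear models.

The proof has two parts. A single rejection step makes an adaptive Gaussian-noise algorithm purely private, and preserves its accuracy when a spectral condition holds. A noise shape satisfying this condition can then be learned privately, in any geometry, from $\tilde O(d/\epsilon)$ records. We also prove that robust mean estimation in a general norm needs $\exp(\Omega(\sqrt d))$ oracle calls. For this problem, pure privacy is therefore computationally easier than robustness.

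## 1 Introduction

Wang, Xiao, Devadas and Xu (2020) began the study of DP-SCO with heavy-tailed data. Their main algorithm trims the gradients, adds Gaussian noise and takes a first-order step. They asked whether their bounds could be improved and their assumptions relaxed. Near-optimal rates are now known when the Euclidean *norm* of the gradient has bounded moments, under both approximate DP (Asi et al., 2024) and pure DP (Lowy, 2026).

Moments of the Euclidean norm can overstate the difficulty of a problem. Consider logistic regression over a convex set $\mathcal W$, and suppose that every prediction $\langle w,a\rangle$ with $w\in\mathcal W$ has second moment at most one. This condition does not depend on coordinates. The exponential mechanism with truncated losses needs only $\tilde O(d/\epsilon)$ records for constant accuracy, but truncation destroys convexity and leaves no efficient sampler. The norm-based pure DP bounds ask for about $d^2/\epsilon$ records, even for isotropic features on the unit ball.

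For Euclidean mean estimation, Hopkins, Kamath and Majid (2022) closed the corresponding gap. Their method, like its successors, rests on an efficient certificate that the data have small variance in every relevant direction. In a general geometry this means bounding a convex quadratic over a convex body. Already for the $\ell_{4/3}$ ball, that is hard to do within any constant factor under the Small-Set Expansion Hypothesis (Barak et al., 2012). Replacing the body by an ellipsoid can lose a factor of $d$ in the sample size. This leads to our question:

**Can heavy-tailed data be handled under pure DP, in polynomial time and with nearly $d$ records, whatever the geometry of the problem?**

We show that it can. Our contributions are as follows.

1. We turn any adaptive Gaussian-noise algorithm into an $\epsilon$-DP algorithm by subsampling and one final rejection step (Theorem 1). Accuracy is preserved if the Gram matrix of the records' contributions has small operator norm.

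2. For an arbitrary norm, we privately learn a Gaussian noise shape that dominates the trimmed data covariance and has nearly optimal size (Theorem 2). The covariance has about $d^2$ entries and is never estimated. Instead, we show that *one* sample from a Gaussian determines an ellipsoid of controlled size that dominates its covariance.

3. We obtain polynomial-time $\epsilon$-DP algorithms with error $\tilde O(\sigma\sqrt{d/(n\epsilon)})$ for mean estimation in every norm and for SCO over every convex body (Theorems 3 and 4). Up to logarithms, the first bound is optimal for each norm, and the second is optimal in the worst case over bodies.

4. We prove an unconditional oracle lower bound for robust mean estimation under the same moment assumption (Theorem 6). Theorem 3 thus cannot be obtained by privatizing an efficient, optimally robust estimator, because there is none.

All proofs are in Appendix A.

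## 2 Related Work

**Heavy-tailed DP-SCO.** Kamath et al. (2022), Lowy and Razaviyayn (2023), Asi et al. (2024) and Zhao et al. (2024) improved the bounds of Wang et al. (2020) in Euclidean space. The closest result is that of Lowy (2026), who determines the pure DP rate under moments of the sample Lipschitz constant. For second moments this rate is $\tilde O(G_2\Delta\sqrt{d/(n\epsilon)})$, where $\Delta$ is the diameter. The product $G_2\Delta$ can exceed our $\sigma$ by a factor of $\sqrt d$ on the Euclidean ball. Gopi et al. (2023) treat general norms, for Lipschitz losses and approximate DP.

**Pure DP estimation.** The Euclidean rate for heavy-tailed means is due to Barber and Duchi (2014) and Kamath et al. (2020). Hopkins et al. (2022) attained it efficiently. Asi et al. (2023) and Hopkins et al. (2023) reduce privacy to robustness, and the latter implement the reduction efficiently using sum-of-squares certificates. Anderson et al. (2025) take this route for regression. Georgiev and Hopkins (2022) observed that privacy with very high confidence implies robustness. Hardt and Talwar (2010) handle general convex bodies for bounded data. We know of no earlier efficient algorithm with the optimal heavy-tailed rate in general norms.

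**Ideas we use.** Subsampling was used to upgrade weaker privacy notions by Li et al. (2012) and Gehrke et al. (2012). Lin et al. (2025) convert approximate DP to pure DP by post-processing, which needs $\delta$ exponentially small in $d$. Our preconditioner combines recursive private preconditioning (Kamath et al., 2019), the noisy power method (Hardt and Price, 2014) and spectral filtering (Dong et al., 2019). Covariances of exponential tilts of a convex body appear in Klartag (2006) and Bubeck and Eldan (2015). Our optimizer is a version of Gaussian smoothing for online linear optimization (Abernethy et al., 2014).

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, $Z$ for a standard Gaussian vector and $C,c$ for universal constants. Throughout, $0<\epsilon\le1$.

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]$ for every event $O$ and all datasets $D,D'$ that differ in one record.

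Let $\mathcal W\subset\mathbb R^d$ be a convex body with known radii $r_0B_2\subseteq\mathcal W\subseteq R_0B_2$. Put
$$K=\mathcal W-\mathcal W,\qquad \|y\|=\max_{v\in K}\langle v,y\rangle,\qquad \omega(\Gamma)=\mathbb E\|\Gamma^{1/2}Z\|\quad(\Gamma\succeq0).$$
Every norm arises in this way, with $\mathcal W$ equal to half of its dual ball. The *width* $\omega$ is monotone and subadditive, and $\omega(t^2\Gamma)=t\,\omega(\Gamma)$ for $t\ge0$.

Algorithms access $\mathcal W$ through membership and linear optimization oracles. They use real arithmetic and exact Gaussian and uniform samples. *Polynomial time* means polynomial in $n$, $d$, $\log(R_0/r_0)$ and $\log(1/\zeta)$, where $\zeta$ is the failure probability.

The records $x_1,\dots,x_n$ are i.i.d. from $\mathcal D$, and $\sigma$ is known. The following assumptions are used only for accuracy.

**Assumption 1** (mean estimation). The records lie in $\mathbb R^d$, and $\mathbb E\langle v,x\rangle^2\le\sigma^2$ for all $v\in K$.

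**Assumption 2** (SCO). Each loss $\ell(\cdot,x)$ is convex on $\mathcal W$. From $x$ we can compute subgradients $g(w,x)$ and a matrix $A_x\in\mathbb R^{d\times d}$ such that

1. $|\langle g(w,x),v\rangle|\le|A_xv|$ for all $w\in\mathcal W$ and $v\in\mathbb R^d$;
2. $\mathbb E|A_xv|^2\le\sigma^2$ for all $v\in K$.

We normalize $\ell(0,x)=0$ and write $L_{\mathcal D}(w)=\mathbb E\ell(w,x)$. The excess risk of $w$ is $L_{\mathcal D}(w)-\min_{\mathcal W}L_{\mathcal D}$. Item 1 implies $|\ell(w,x)-\ell(w',x)|\le|A_x(w-w')|$.

For the logistic, hinge, quantile and absolute losses with feature vector $a$, take $|A_xv|=|\langle a,v\rangle|$. Item 2 then only bounds the second moments of predictions. Taking $A_x$ to be a multiple of the identity gives the known-Lipschitz setting of Asi et al. (2024). Assumption 1 is Assumption 2 for the linear loss $\langle w,x\rangle$.

Let $\pi_\theta$ be the density proportional to $e^{\langle\theta,w\rangle}$ on $\mathcal W$, and let $H_\theta$ be its covariance. Besides textbook inequalities, we use two published results.

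**Fact 1** (E. Milman, 2015; mean width of the $L_d$-centroid body). If $\xi\in\mathbb R^d$ has an even log-concave density and identity covariance, then
$$\mathbb E_Z\big(\mathbb E_\xi|\langle Z,\xi\rangle|^d\big)^{1/d}\le Cd\log^2(1+d).$$

**Fact 2** (Lovász and Vempala, 2006, 2007). If $\|\theta\|\le4d$, one can compute $\hat H_\theta\succ0$ in time polynomial in $d$, $\log(R_0/r_0)$ and $1/\gamma$, such that $\frac12H_\theta\preceq\hat H_\theta\preceq2H_\theta$ with probability at least $1-\gamma$.

Finally, set $m=\epsilon n/6$ and $\Lambda=\lceil C_0\log(2nd)\rceil$, where $C_0$ is a large universal constant. We apply Fact 2 with $\gamma=e^{-\Lambda}$.

## 4 Rejection based method

**Definition 2.** A *Gaussian protocol*, run on the records indexed by $S\subseteq[n]$, makes a fixed number of queries
$$y_t=\sum_{i\in S}\phi_{t,i}+Z_t$$
with independent noise vectors $Z_t$. The vector $\phi_{t,i}$ may depend only on $i$, $x_i$, public coins and $y_1,\dots,y_{t-1}$. The output is a function of the coins and the answers. Writing $\phi_i$ for the concatenation of the $\phi_{t,i}$, the *load* of a run is
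$$\max_{a\in\mathbb R^S,\ |a|\le1}\Big|\sum_{i\in S}a_i\phi_i\Big|^2.$$

A query whose noise has any public positive definite covariance takes this form after whitening. The load of a run is at most the sum of the loads of its queries.

The usual privacy analysis controls only the individual lengths $|\phi_i|$. Controlling the load gives pure DP.

> **Algorithm 1: Purification**
>
> 1. Include each $i\in[n]$ in $S$ independently with probability $\epsilon/6$.
> 2. Run the protocol on $S$. Let $z$ be the concatenated noise.
> 3. If the load exceeds $1$, return $\bot$.
> 4. Compute $\tilde V\in[V,V+0.01]$, where
> $$V=\max_{a\in[0,1]^S}\Big\{\tfrac12\Big|z+\sum_ia_i\phi_i\Big|^2-\tfrac12|z|^2-\sum_i\big(a_i+\tfrac12a_i^2\big)\Big\}.$$
> 5. With probability $\frac12e^{-\tilde V}$, *accept* and return the protocol's output. Otherwise return $\bot$.

Once line 3 is passed, the objective in line 4 is concave and 1-smooth. Thus $O(n)$ projected gradient steps suffice.

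**Theorem 1.** Algorithm 1 is $\epsilon$-DP for every Gaussian protocol. Moreover, let $\mathcal E$ be an event, determined by the data and lines 1–2, on which the load is at most $1/\Lambda$. Then
$$\Pr[\mathcal E\text{ and accept}]\ge0.49\big(\Pr[\mathcal E]-ne^{-\Lambda/2}\big).$$

**Remark 1.** The rejection step ensures that adding a record cannot make any outcome much more likely. Subsampling ensures that it cannot make any outcome much less likely. Since loads add, $T$ queries need only $\sqrt T$ times more noise than one query, even under pure DP.

## 5 Gradient based methods in a general geometry

Write $A_i=A_{x_i}$. To use Theorem 1 we need a noise shape $\Gamma$ that dominates $\frac1m\sum_iA_i^\top A_i$ and has width $\tilde O(\sigma\sqrt d)$. No fixed shape works for all distributions. For the $\ell_1$ norm, each matrix $\sigma^2e_je_j^\top$ is a possible second moment, and a shape dominating all of them has width $\Omega(\sigma d)$. The shape has to be learned.

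### 5.1 Learning the noise shape

We first record the properties of the subsample that we need.

**Lemma 1.** There is a universal $C_1\ge1$ such that, under Assumption 2, the following hold with probability at least $0.97$ over the data and $S$.

- **(R1)** For all $v\in K$ and $a\in[0,\infty)^S$,
$$\frac1{\sqrt m}\sum_{i\in S}a_i|A_iv|\le C_1\sigma\big(|a|+\sqrt d\max_ia_i\big).$$
- **(R2)** For all $w\in\mathcal W$, $\ \big|\frac1m\sum_{i\in S}\ell(w,x_i)-L_{\mathcal D}(w)\big|\le C_1\sigma\sqrt{d/m}$.
- **(R3)** $\frac1m\sum_{i\in S}A_i^\top A_i\preceq50\sigma^2H_0^{-1}$.

We call such a sample *regular*. The next lemma is the geometric core of the argument.

**Lemma 2** (one sample determines an ellipsoid). There is a universal $C_2\ge1$ such that:

(a) If $\|\theta\|\le4d$, then $\omega(H_\theta^{-1})\le C_2d\log^2(1+d)$.

(b) Let $y\sim\mathcal N(0,\Omega)$ with $\mathbb E\|y\|\le\rho$, and put $\theta=dy/\rho$. With probability at least $1/2$, both $\|\theta\|\le4d$ and $\operatorname{tr}(\Omega H_\theta)\le4\rho^2/d$.

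In other words, $(4\rho^2/d)H_\theta^{-1}$ dominates the unknown matrix $\Omega$ and has width $\tilde O(\rho\sqrt d)$. Accordingly, define
$$E_\rho(y)=\frac{2^{14}\rho^2}{d}\,\hat H_{dy/\rho}^{-1}\quad\text{if }\|y\|\le4\rho,\qquad E_\rho(y)=0\quad\text{otherwise}.$$

We generate suitable Gaussian vectors $y$ by a noisy power iteration. Give each record a coefficient vector $c_i\in\mathbb R^d$, and write $c=(c_1,\dots,c_n)\in\mathbb R^{nd}$. For $I\subseteq S$, let $P_I$ set the blocks outside $I$ to zero. Define
$$Xc=\frac1{\sqrt m}\sum_{i\in S}A_i^\top c_i,\qquad G(I,\Gamma)=P_IX^\top\Gamma^{-1}XP_I.$$
Then $\|G(I,\Gamma)\|_{\rm op}\le1$ if and only if $\frac1m\sum_{i\in I}A_i^\top A_i\preceq\Gamma$. Set
$$C_3=2^8C_2,\qquad \nu=\frac1{4C_3\Lambda^4\sqrt d},\qquad \tau=\frac{\nu}{8\Lambda^3},\qquad U_*=4C_1C_3\sigma\sqrt d\,\Lambda^4.$$

> **Algorithm 2: Learning the noise shape**
>
> *Subroutines* (each call uses fresh randomness):
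>
> - $\mathrm{Probe}(I,\Gamma,c)$ publishes $y=XP_Ic+\nu\Gamma^{1/2}Z$.
> - $\mathrm{Draw}(0)$ returns $c=Z/\sqrt{nd}$, using public coins.
> - $\mathrm{Draw}(r)$ computes $y=\mathrm{Probe}(I_r,\Gamma_r,\mathrm{Draw}(r-1))$ and returns $32P_{I_r}X^\top\Gamma_r^{-1}y$.
>
> 1. Set $I=S$, $\Gamma=100\sigma^2\hat H_0^{-1}$ and $U=15C_2\sigma d\Lambda^2$.
> 2. While $U\ge U_*$, run the following *phase*.
>    - Set $(I_0,\Gamma_0)=(I,\Gamma)$ and $\rho=2C_1\sigma+2\nu U$.
>    - For $r=1,\dots,\Lambda$:
>      - **Trim.** Call $\mathrm{Draw}(r-1)$ $\Lambda$ times. Let $I_r$ consist of those $i\in I_{r-1}$ whose average $|c_i|^2$ is at most $\tau^2$.
>      - **Reshape.** For $l=1,\dots,\Lambda$, obtain $y^{(l)}=\mathrm{Probe}(I_r,\Gamma_{r-1},\mathrm{Draw}(r-1))$. Set $\Gamma_r=\Gamma_{r-1}+\sum_lE_\rho(y^{(l)})$.
>    - Set $(I,\Gamma,U)=(I_\Lambda,\ \Gamma_\Lambda/16,\ U/2)$.

The matrices $\Gamma_r$ are functions of the public coins and answers. The sets $I_r$ and the coefficients returned by $\mathrm{Draw}(r)$, $r\ge1$, are never published. Both $c_i$ and the membership of $i$ in $I_r$ are computed from $x_i$ and public information alone. Hence Algorithm 2 is a Gaussian protocol.

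The power iteration would blow up any eigenvalue of $G$ that stays above $1/16$. Reshaping keeps the total variance of the iterate at most one, so no such eigenvalue survives a phase. Trimming keeps every coefficient small, which keeps the load small.

**Theorem 2.** Fix a regular sample. With probability at least $0.98$, Algorithm 2 has load at most $1/(2\Lambda)$ and ends with
$$\|G(I,\Gamma)\|_{\rm op}\le1,\qquad\omega(\Gamma)\le U_*,\qquad|S\setminus I|\le Cd\Lambda^{16}.$$

### 5.2 Mean estimation and optimization

Let $\Xi=(2\Lambda/m)\Gamma$. To estimate the mean, we follow Algorithm 2 with the single query
$$\frac1m\sum_{i\in I}x_i+\Xi^{1/2}Z.\tag{1}$$
We apply Algorithm 1 to the whole protocol, and repeat on disjoint blocks to raise the confidence.

**Theorem 3** (mean estimation in every norm). For $\zeta\in(0,1/2)$ there is a polynomial-time $\epsilon$-DP algorithm such that, under Assumption 1, with probability at least $1-\zeta$ its output satisfies
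$$\|\hat\mu-\mathbb Ex\|\le C\sigma\log^8(2nd)\sqrt{\frac{d\log(1/\zeta)}{n\epsilon}}.$$

**Remark 2.** Suppose instead that $\operatorname{Var}\langle v,x\rangle\le\sigma^2$ on $K$ and $\|\mathbb Ex\|\le R$. Assumption 1 then holds with $\sqrt{\sigma^2+R^2}$. While $R\ge\sigma$, a fresh block of $\tilde O(d/\epsilon)$ records lets us recenter and halve $R$. Thus the range costs an additive $\tilde O(d\log(2+R/\sigma)/\epsilon)$ records.

**Remark 3.** Let $a\in\mathbb R^k$ satisfy $\mathbb E\langle a,u\rangle^4\le1$ for all unit vectors $u$. On symmetric matrices, the dual ball of the spectral norm is the convex hull of the matrices $\pm uu^\top$. Theorem 3 therefore estimates $\mathbb Eaa^\top$ in spectral norm with error $\tilde O(k/\sqrt{n\epsilon})$. The fourth-moment bound need not have a sum-of-squares proof.

For SCO, we replace (1) by a gradient method whose error depends on the noise only through its width.

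> **Algorithm 3: Optimization with the learned noise**
>
> 1. Set $T=n$ and $\theta_0=0$.
> 2. For $t=1,\dots,T$:
>    - Using public coins, let $w_t$ be the average of $n$ independent copies of
> $$\arg\max_{w\in\mathcal W}\big\langle w,\ \theta_{t-1}+\sqrt{2-(t-1)/T}\ \Xi^{1/2}Z\big\rangle.$$
>    - Query $y_t=\frac1m\sum_{i\in I}g(w_t,x_i)+\sqrt T\,\Xi^{1/2}Z_t$.
>    - Set $\theta_t=\theta_{t-1}-y_t/T$.
> 3. Output $\frac1T\sum_tw_t$.

**Theorem 4** (SCO over every convex body). For $\zeta\in(0,1/2)$ there is a polynomial-time $\epsilon$-DP algorithm such that, under Assumption 2, with probability at least $1-\zeta$ its output $w^{\rm priv}\in\mathcal W$ satisfies
$$L_{\mathcal D}(w^{\rm priv})-\min_{\mathcal W}L_{\mathcal D}\le C\sigma\log^8(2nd)\sqrt{\frac{d\log(1/\zeta)}{n\epsilon}}.$$

Wang et al. (2020) assume a smooth population risk and bound the gradient moments separately at each $w$. In that setting we can dispense with the matrices $A_x$. The rate is slower, but the sample size remains nearly linear in $d$.

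**Corollary 1.** Let $L_{\mathcal D}$ be convex and differentiable, with
$$L_{\mathcal D}(w+s(w'-w))\le L_{\mathcal D}(w)+s\langle\nabla L_{\mathcal D}(w),w'-w\rangle+\beta s^2/2$$
for $w,w'\in\mathcal W$ and $s\in[0,1]$. Suppose that $\mathbb Eg(w,x)=\nabla L_{\mathcal D}(w)$ and $\mathbb E\langle g(w,x),v\rangle^2\le\sigma^2$ for each $w\in\mathcal W$ and $v\in K$. For any $1\le T\le n$, a polynomial-time $\epsilon$-DP algorithm has, with high probability, excess risk at most
$$\frac{2\beta}{T+2}+\tilde O\Big(\sigma\sqrt{\frac{dT}{n\epsilon}}\Big).$$

## 6 Lower bounds

The first bound is the standard packing argument (Hardt and Talwar, 2010; Barber and Duchi, 2014). We include it to confirm that it holds in each norm.

**Theorem 5.** For every norm and every $\epsilon$-DP algorithm, some distribution satisfying Assumption 1 forces error at least $c\sigma\min\{1,\sqrt{d/(n\epsilon)}\}$ with probability at least $1/3$. The same bound holds for the excess risk under Assumption 2 when $\mathcal W$ is a Euclidean ball and $d\ge2$.

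We next compare privacy with robustness. By Cauchy–Schwarz, two distributions that satisfy Assumption 1 and are within total variation distance $2\eta$ have means within $O(\sigma\sqrt\eta)$. So $\eta$-contaminated data determine the mean to that accuracy, in every norm. No efficient algorithm comes close to it.

**Theorem 6.** Let $d$ be large enough and $\eta=d^{-1/4}$. Consider any algorithm, private or not, that makes at most $e^{\sqrt d/4}$ oracle calls. It may use any number of samples and unlimited computation. There are a norm with $B_2\subseteq K\subseteq\sqrt dB_2$, a distribution $\mathcal D$ satisfying Assumption 1 with $\sigma=1$, and a distribution $\mathcal D'$ within total variation distance $\eta$ of $\mathcal D$, with the following property. Given samples from $\mathcal D'$, the algorithm misses the mean of $\mathcal D$ by at least $1/10$ with probability at least $0.9$.

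**Remark 4.** In the Euclidean norm, Hopkins et al. (2022) obtain $d+\log(1/\zeta)$ where Theorem 3 has $d\log(1/\zeta)$. That form is impossible in polynomial time for general norms, even with extra logarithmic factors. Indeed, take $\epsilon=1$, $n=d^2$ and $\zeta=e^{-3\eta n}$, so that the error would be $o(1)$. Samples from $\mathcal D$ and $\mathcal D'$ can be coupled to differ in at most $2\eta n$ records with probability $1-o(1)$. By group privacy, the failure probability on $\mathcal D'$ would be at most $e^{2\eta n}\zeta+o(1)=o(1)$. This contradicts Theorem 6.

## 7 Discussion

Trimming and Gaussian noise suffice for pure DP at the rate $\tilde O(\sigma\sqrt{d/(n\epsilon)})$ in every geometry, once the noise shape is learned and one rejection step is added. This holds even though efficient robust estimation at the optimal rate is impossible.

Several questions remain. We do not know whether the rate of Theorem 4 can be attained efficiently under the pointwise assumption of Corollary 1. Particular bodies may admit better SCO rates than the worst case. The best dependence on $\zeta$ for efficient algorithms is not determined. Finally, we have not optimized the logarithms or the running time, and we have not treated finite-precision arithmetic.

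## A Omitted Proofs

### Proof of Theorem 1

Fix the public coins. For a fixed transcript $y$, the vector $\phi_i$ depends on $x_i$ but not on $S$ or on the other records. Put $z_S=y-\sum_{i\in S}\phi_i$. By the chain rule, the transcript has density $\kappa e^{-|z_S|^2/2}$, where $\kappa$ does not depend on $S$. Accepted transcripts therefore have density
$$f_S(y)=\tfrac\kappa2\,\mathbf 1\{\text{load}_S\le1\}\exp\big(-\tfrac12|z_S|^2-\tilde V_S\big).$$

Let $j\notin S$ and $S'=S\cup\{j\}$. For the same transcript, $\text{load}_S\le\text{load}_{S'}$. Restrict the maximum defining $V_{S'}$ to $a_j=1$. Since $z_{S'}+\phi_j=z_S$, this gives
$$\tfrac12|z_{S'}|^2+V_{S'}\ \ge\ \tfrac12|z_S|^2+V_S-\tfrac32.$$
Hence $f_{S'}\le e^{1.51}f_S\le5f_S$. Also $V\ge0$, so the probability of $\bot$ always lies in $[1/2,1]$. Writing $F_S$ for the output law given $S$, we conclude that $F_{S'}\le5F_S$.

Let $D,D'$ differ in record $j$, and put $q=\epsilon/6$. Let $F$ be the output law conditional on $j\notin S$, which is the same for both datasets. For either dataset, the output law lies between $(1-q)F$ and $(1+4q)F$. The ratio of these bounds is $1+5q/(1-q)\le1+\epsilon$. This proves privacy.

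For the second claim, fix $i\in S$. Each $\phi_{t,i}$ is determined before $Z_t$ is drawn, so
$$\mathbb E\exp\big(\Lambda\langle z,\phi_i\rangle-\tfrac12\Lambda^2|\phi_i|^2\big)=1.$$
On $\mathcal E$ we have $|\phi_i|^2\le1/\Lambda$. By Markov's inequality and a union bound, the probability that $\mathcal E$ holds and some $\langle z,\phi_i\rangle$ exceeds $1$ is at most $ne^{-\Lambda/2}$.

On the rest of $\mathcal E$, the objective in line 4 is
$$\sum_ia_i\big(\langle z,\phi_i\rangle-1\big)+\tfrac12\Big(\Big|\sum_ia_i\phi_i\Big|^2-|a|^2\Big)\le0.$$
So $V=0$, and the run is accepted with probability at least $\frac12e^{-0.01}\ge0.49$. ∎

### Proof of Lemma 1

Let $0\in K'\subseteq K$. Suppose that $f(0,x)=0$ and $|f(v,x)-f(v',x)|\le|A_x(v-v')|$ on $K'$. Symmetrization with Gaussian multipliers, followed by the Sudakov–Fernique inequality, gives
$$\mathbb E\sup_{v\in K'}\Big|\sum_{i\in S}f(v,x_i)-m\,\mathbb Ef(v,x)\Big|\le C\,\mathbb E\Big\|\sum_{i\in S}A_i^\top Z_i\Big\|\le C\sigma\sqrt{md}.\tag2$$
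For the last step, let $\Sigma=\mathbb EA_x^\top A_x$. The vector $u=\sum_{i\in S}A_i^\top Z_i$ has covariance $m\Sigma$, and $v^\top\Sigma v\le\sigma^2$ on $K$. So $\|u\|\le\sigma|\Sigma^{-1/2}u|$, with the inverse taken on the range of $\Sigma$. Finally, $\mathbb E|\Sigma^{-1/2}u|^2\le md$.

Taking $f=\ell$ and applying Markov's inequality gives (R2) with probability $0.99$.

For (R1), put $h=\sigma\sqrt{m/d}$ and $\psi(t)=\min(t,h)^2+2h(t-h)_+$ for $t\ge0$. This function is $2h$-Lipschitz and is at most $t^2$. By (2),
$$\mathbb E\sup_{v\in K}\sum_{i\in S}\psi(|A_iv|)\le m\sigma^2+Ch\sigma\sqrt{md}=O(m\sigma^2).$$
So the supremum is at most $C'm\sigma^2$ with probability $0.99$. Split $|A_iv|=\min(|A_iv|,h)+(|A_iv|-h)_+$, and apply Cauchy–Schwarz to the first part:
$$\sum_ia_i|A_iv|\le|a|\,\sigma\sqrt{C'm}+\frac{C'm\sigma^2}{2h}\max_ia_i.$$
This is (R1).

For (R3), note that $H_0=\frac12\mathbb E(w-w')(w-w')^\top$, where $w,w'$ are independent and uniform on $\mathcal W$. Hence $\operatorname{tr}\big(H_0\cdot\frac1m\sum_{i\in S}A_i^\top A_i\big)$ has expectation at most $\sigma^2/2$. With probability $0.99$ it is at most $50\sigma^2$, which implies (R3). ∎

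### Proof of Lemma 2

Let $\bar w_\theta$ be the mean of $\pi_\theta$.

**(a)** Draw $w\sim\pi_\theta$, fix $w_0\in\mathcal W$, and put $w'=(w+w_0)/2$. The density of $w'$ at a point $p$ is
$$2^d\pi_\theta(2p-w_0)\le2^de^{\|\theta\|}\pi_\theta(p)\le(2e^4)^d\pi_\theta(p).$$
Hence, for every $u\in\mathbb R^d$,
$$\tfrac12|\langle u,w_0-\bar w_\theta\rangle|=|\mathbb E\langle u,w'-\bar w_\theta\rangle|\le2e^4\big(\mathbb E|\langle u,w-\bar w_\theta\rangle|^d\big)^{1/d}.$$
Let $\tilde w$ be an independent copy of $w$. Since $w_0$ was arbitrary, Jensen's inequality gives
$$\|u\|\le8e^4\big(\mathbb E|\langle u,w-\tilde w\rangle|^d\big)^{1/d}.$$
Take $u=H_\theta^{-1/2}Z$. Then apply Fact 1 to $\xi=H_\theta^{-1/2}(w-\tilde w)/\sqrt2$, which is even and log-concave with identity covariance.

**(b)** The map $\theta\mapsto\bar w_\theta$ is smooth and bounded, with Jacobian $H_\theta$. Gaussian integration by parts gives
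$$\frac d\rho\,\mathbb E\operatorname{tr}(\Omega H_\theta)=\mathbb E\langle y,\bar w_\theta\rangle\le\mathbb E\|y\|\le\rho,$$
where we used $\bar w_\theta\in\mathcal W\subseteq K$. By Markov's inequality, each of the two assertions fails with probability at most $1/4$. ∎

### Proof of Theorem 2

The power iteration uses changing matrices, so we first need a lower bound on their product.

**Lemma 3.** Let $I_1\supseteq\dots\supseteq I_k$ and $0\prec\Gamma_1\preceq\dots\preceq\Gamma_k$, and put $G_r=G(I_r,\Gamma_r)$. Then $\|G_k\cdots G_1\|_{\rm op}\ge\|G_k\|_{\rm op}^k$.

*Proof.* Assume $\lambda=\|G_k\|_{\rm op}>0$. Let $u_k$ be a top unit eigenvector of $G_k$, and define $u_{r-1}=G_ru_r$. We show by downward induction that
$$\langle u_r,G_ru_r\rangle\ge\lambda|u_r|^2.$$
This holds for $r=k$. Multiplying a vector by a positive semidefinite matrix does not decrease its Rayleigh quotient for that matrix. So the claim for $r$ gives $\langle u_{r-1},G_ru_{r-1}\rangle\ge\lambda|u_{r-1}|^2$.

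Now $u_{r-1}$ is supported on $I_r\subseteq I_{r-1}$, and $\Gamma_{r-1}^{-1}\succeq\Gamma_r^{-1}$. Replacing $G_r$ by $G_{r-1}$ can therefore only increase the left side. This completes the induction.

The claim gives $|u_{r-1}|\ge\lambda|u_r|$, so $|G_1\cdots G_ku_k|\ge\lambda^k$. Transposing the product proves the lemma. ∎

**Step 1: the invariant.** We show that, at the start of each phase and at termination,
$$\|G(I,\Gamma)\|_{\rm op}\le1\quad\text{and}\quad\omega(\Gamma)\le U.\tag3$$
If $\hat H_0$ is accurate, this holds initially by (R3) and Lemma 2(a). The initial ratio $U/U_*$ is at most $\sqrt d$, so there are at most $\Lambda$ phases.

Consider a phase that starts with (3), and write $G_r=G(I_r,\Gamma_r)$. The sets decrease and the shapes increase. Hence every pair $(I,\Gamma)$ used in the phase has $\|G(I,\Gamma)\|_{\rm op}\le1$.

Conditional on everything before the call, a fresh call to $\mathrm{Draw}(r)$ is exactly a centered Gaussian. Its covariance $Q_r$ satisfies
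$$Q_0=\frac{\mathrm{Id}}{nd},\qquad Q_r=2^{10}\big(G_rQ_{r-1}G_r+\nu^2G_r\big).\tag4$$
We prove by induction on $r$ that
$$\operatorname{tr}Q_r\le1\quad\text{and}\quad\omega(\Gamma_r)\le(1+r/\Lambda)U,\tag5$$
outside the failure events named below. Each failure probability is conditional on the history before the relevant fresh calls, assuming no earlier failure.

**Step 2: trimming.** Let $c\sim\mathcal N(0,Q_{r-1})$ and $Y=|c_i|^2$. Then $\mathbb EY^2\le3(\mathbb EY)^2$. The lower-tail inequality for nonnegative variables shows that an average of $\Lambda$ copies of $Y$ is at most $\mathbb EY/2$ with probability at most
$$\exp\Big(-\frac{\Lambda(\mathbb EY/2)^2}{2\,\mathbb EY^2}\Big)\le e^{-\Lambda/24}.$$
So, except with probability $ne^{-\Lambda/24}$,
$$\mathbb E|c_i|^2\le2\tau^2\quad\text{for all }i\in I_r.\tag6$$
Put $b=4\tau\sqrt\Lambda$. For a fresh $c\sim\mathcal N(0,Q_{r-1})$, Gaussian concentration and (6) give
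$$\mathbb E\max_{i\in I_r}|c_i|\le b,\qquad\Pr\Big[\max_{i\in I_r}|c_i|>b\Big]\le ne^{-\Lambda}.\tag7$$

**Step 3: reshaping.** The vectors $y^{(l)}$ are conditionally i.i.d. centered Gaussians, with covariance
$$\Omega\succeq XP_{I_r}Q_{r-1}P_{I_r}X^\top.$$
By (R1), (7), the inequality $b\sqrt d\le1$, and (5) for $r-1$,
$$\mathbb E\|y^{(l)}\|\le C_1\sigma(1+b\sqrt d)+\nu\,\omega(\Gamma_{r-1})\le\rho.$$
Except with probability $2^{-\Lambda}$, some $y^{(l)}$ satisfies the conclusion of Lemma 2(b). Except with probability $\Lambda e^{-\Lambda}$, all the estimates $\hat H$ in this step are accurate. For that $l$, the inequality $\Gamma_r\succeq E_\rho(y^{(l)})$ yields
$$\operatorname{tr}(G_rQ_{r-1})\le\operatorname{tr}(\Gamma_r^{-1}\Omega)\le\frac d{2^{14}\rho^2}\cdot2\cdot\frac{4\rho^2}d=2^{-11}.$$
We also have $G_r^2\preceq G_r$, $\operatorname{tr}G_r\le d$ and $\nu^2d\le2^{-11}$. So (4) gives $\operatorname{tr}Q_r\le1$.

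By Lemma 2(a), each added matrix $E_\rho(y^{(l)})$ has width at most $C_3\rho\sqrt d\Lambda^2$. The width therefore grows in this step by at most
$$C_3\sqrt d\,\Lambda^3(2C_1\sigma+2\nu U)=\frac{U_*+U}{2\Lambda}\le\frac U\Lambda.$$
This proves (5).

**Step 4: end of a phase.** Let $M=G_\Lambda\cdots G_1$. By (4), $Q_\Lambda\succeq32^{2\Lambda}MM^\top/(nd)$. Lemma 3 and (5) imply
$$\big(32\|G_\Lambda\|_{\rm op}\big)^{2\Lambda}\le nd\le2^{2\Lambda}.$$
Thus $\|G_\Lambda\|_{\rm op}\le1/16$. Since $\omega(\Gamma_\Lambda/16)\le2U/4$, invariant (3) holds for the next phase. At termination it gives the first two conclusions.

**Step 5: the load.** A probe has whitened contributions $\phi_i=\mathbf 1\{i\in I\}\,\Gamma^{-1/2}A_i^\top c_i/(\nu\sqrt m)$. Hence
$$\Big|\sum_ia_i\phi_i\Big|^2\le\nu^{-2}\,\|G(I,\Gamma)\|_{\rm op}\sum_{i\in I}a_i^2|c_i|^2.\tag8$$
Every probe, including those inside $\mathrm{Draw}$, applies some set $I_r$ to a fresh vector from $\mathrm{Draw}(r-1)$. By (7), except with probability $ne^{-\Lambda}$, its load is at most $b^2/\nu^2=1/(4\Lambda^5)$. These events enter only a union bound; Steps 2–4 do not condition on them.

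There are at most $2\Lambda^4$ probes, so the total load is at most $1/(2\Lambda)$. All failure probabilities so far sum to $O(n\Lambda^4e^{-\Lambda/24})$, which is at most $0.01$ for $C_0$ large.

**Step 6: the removed records.** When (5) holds for $r-1$, Markov's inequality bounds the expected number of records removed in step $r$ by $\operatorname{tr}Q_{r-1}/\tau^2\le\tau^{-2}$. There are at most $\Lambda^2$ steps. So, with probability $0.99$, the steps up to the first failure in Steps 1–3 remove at most $100\Lambda^2/\tau^2=O(d\Lambda^{16})$ records. ∎

### Proof of Theorems 3 and 4

The output $0$ always has error at most $\sigma$. We may therefore assume that the claimed bound is less than $\sigma$. In particular, every block used below has at least $d$ records.

We first analyze one run on $n$ records. Condition on a regular sample and on the conclusions of Theorem 2. Put $\hat L(w)=\frac1m\sum_{i\in I}\ell(w,x_i)$. Apply (R2), and apply (R1) with $a$ equal to the indicator of $S\setminus I$. This gives
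$$\sup_{w\in\mathcal W}|\hat L(w)-L_{\mathcal D}(w)|=O\big(\sigma\Lambda^8\sqrt{d/m}\big).\tag9$$
Also $\omega(\Xi)\le\sqrt{2\Lambda/m}\,U_*=O(\sigma\Lambda^{9/2}\sqrt{d/m})$.

**The mean.** The calculation in (8) shows that query (1) has load at most $1/(2\Lambda)$. Apply (9) to the linear loss, and Markov's inequality to the noise. The error is $O(\sigma\Lambda^8\sqrt{d/m})$ with probability $0.99$.

**Optimization.** By Assumption 2, $g(w_t,x_i)=A_i^\top c_i$ for some $|c_i|\le1$. As in (8), each query of Algorithm 3 has load at most $1/(2\Lambda T)$. For $\bar g_t=\frac1m\sum_{i\in I}g(w_t,x_i)$, property (R1) and the bound $\|G(I,\Gamma)\|_{\rm op}\le1$ give
$$\|\bar g_t\|\le2C_1\sigma\sqrt{n/m},\qquad|\Xi^{-1/2}\bar g_t|\le\sqrt n.\tag{10}$$

Let $h(\theta)=\max_{w\in\mathcal W}\langle w,\theta\rangle$, and define
$$\Phi_t(\theta)=\mathbb Eh\big(\theta+\sqrt{2-t/T}\ \Xi^{1/2}Z\big).$$
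Almost everywhere, $\nabla h\in\mathcal W\subseteq K$. Gaussian integration by parts thus gives $u^\top\nabla^2\Phi_t\,u\le\|u\|\,|\Xi^{-1/2}u|$ for all $u$.

Put $\tilde w_t=\nabla\Phi_{t-1}(\theta_{t-1})$. The noise added to $\theta_t$ has covariance $\Xi/T$. Averaging over $Z_t$ and using (10), we get
$$\mathbb E_{Z_t}\Phi_t(\theta_t)=\Phi_{t-1}\Big(\theta_{t-1}-\frac{\bar g_t}T\Big)\le\Phi_{t-1}(\theta_{t-1})-\frac{\langle\bar g_t,\tilde w_t\rangle}T+\frac{C_1\sigma n}{T^2\sqrt m}.$$
Let $\hat w$ minimize $\hat L$; it is fixed before Algorithm 3 starts. We have $\Phi_T(\theta_T)\ge\langle\theta_T,\hat w\rangle$ and $\Phi_0(0)\le\sqrt2\,\omega(\Xi)$. Summing over $t$, with $T=n$, gives
$$\frac1T\sum_t\mathbb E\langle\bar g_t,\tilde w_t-\hat w\rangle\le\sqrt2\,\omega(\Xi)+\frac{C_1\sigma}{\sqrt m}.$$

Given the past, $w_t-\tilde w_t$ is an average of $n$ independent centered vectors in $K$. Let $\|\cdot\|_K$ be the norm with unit ball $K$. John's theorem supplies a Hilbert norm with $|v|_E\le\|v\|_K\le\sqrt d\,|v|_E$. So $\mathbb E\|w_t-\tilde w_t\|_K\le\sqrt{d/n}$. By (10), replacing $\tilde w_t$ with $w_t$ costs at most $2C_1\sigma\sqrt{d/m}$.

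By convexity, the nonnegative variable $\hat L(\frac1T\sum_tw_t)-\hat L(\hat w)$ has expectation $O(\sigma\Lambda^{9/2}\sqrt{d/m})$. Markov's inequality and (9) give excess risk $O(\sigma\Lambda^8\sqrt{d/m})$ with probability $0.99$.

**Purification.** In both problems, with probability at least $0.9$ the whole protocol has load at most $1/\Lambda$ and error at most $\alpha=C\sigma\Lambda^8\sqrt{d/m}$. By Theorem 1, the purified run is $\epsilon$-DP. It returns an $\alpha$-accurate answer with probability at least $0.4$. It returns an inaccurate answer other than $\bot$ with probability at most $0.05$.

**Confidence.** Split half of the data into $J=\lceil C\log(1/\zeta)\rceil$ blocks, and perform one purified run on each. From now on, $\alpha$ is computed for the block size. By Hoeffding's inequality, with probability $1-\zeta/2$ more than $J/4$ runs return accurate answers and fewer than $J/4$ return inaccurate ones.

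For the mean, output any answer that has more than $J/4$ answers within distance $2\alpha$, or $0$ if there is none. On the event above, such an answer exists and is within $3\alpha$ of the mean.

For SCO, use the other half of the data to select among the returned candidates by the exponential mechanism. If there are none, output $0$. Score a candidate $w$ by the average of $\ell(w,x_i)$ clipped to $[-B,B]$, where $B=\sigma\sqrt{n\epsilon/J}$. Since $\mathbb E\ell(w,x)^2\le\sigma^2$, with probability $1-\zeta/2$:

- the clipping bias is at most $\sigma^2/B$;
- every sampling error is $O(\sigma\sqrt{J/n}+BJ/n)$, by Bernstein's inequality;
- the selection error is $O(BJ/(n\epsilon))$.

Each term is $O(\sigma\sqrt{J/(n\epsilon)})=O(\alpha)$.

Every record enters only one $\epsilon$-DP computation, so both algorithms are $\epsilon$-DP. All loops have polynomial length, and Fact 2 gives the running time. ∎

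### Proof of Corollary 1

Split the data into $T$ blocks and run the Frank–Wolfe method with steps $s_t=2/(t+2)$, for $t=0,\dots,T-1$. Estimate each gradient on a fresh block by Theorem 3, with failure probability $\zeta/T$. All the estimates then have error at most $\xi=\tilde O(\sigma\sqrt{dT/(n\epsilon)})$ in $\|\cdot\|$. Each linear subproblem is therefore solved within $\xi$, and the excess risks satisfy
$$e_{t+1}\le(1-s_t)e_t+s_t\xi+\beta s_t^2/2.$$
Induction gives $e_T\le\xi+2\beta/(T+2)$. Privacy holds because the blocks are disjoint. ∎

### Proof of Theorem 5

By a volume argument, the unit ball of $\|\cdot\|$ contains $16^d$ points $z_u$ at pairwise distance at least $1/16$. Let $p=\min\{1,d/(6n\epsilon)\}$. Under $\mathcal D_u$, let $x=\sigma z_u/\sqrt p$ with probability $p$, and let $x=0$ otherwise. Assumption 1 holds, and the means are $\sigma\sqrt p/16$-separated.

Suppose that on each $\mathcal D_u$ the error is below $\sigma\sqrt p/32$ with probability at least $2/3$. The sample has at most $6np$ nonzero records with probability at least $5/6$. By group privacy, the all-zero dataset then gives each of $16^d$ disjoint sets probability at least $\frac12e^{-6np\epsilon}\ge\frac12e^{-d}$. These probabilities sum to more than one, a contradiction.

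For SCO, take $\mathcal W=B_2/2$ and $\ell(w,x)=-\langle w,x\rangle$. Choose $16^d$ unit vectors $z_u$ separated by a small universal constant. The excess risk on $\mathcal D_u$ is
$$\sigma\sqrt p\,\big(\tfrac12-\langle w,z_u\rangle\big)\ge\sigma\sqrt p\,|w-z_u/2|^2.$$
So the sets of $c\sigma\sqrt p$-accurate outputs are disjoint, and the same argument applies. ∎

### Proof of Theorem 6

Include each $j\in[d]$ in a set $E$ independently with probability $p=\eta/2$. Define
$$u_E=\frac{\mathbf 1_E}{2p\sqrt d},\qquad K_E=\operatorname{conv}\big(B_2\cup\{\pm u_E\}\big),\qquad\mathcal W=K_E/2.$$
Then $B_2\subseteq K_E\subseteq\sqrt dB_2$, and the norm is $\|y\|_E=\max\{|y|,|\langle u_E,y\rangle|\}$. For any fixed $y\ne0$, we have $|\mathbb E\langle u_E,y\rangle|\le|y|/2$. Hoeffding's inequality gives
$$\Pr\big[|\langle u_E,y\rangle|\ge|y|\big]\le2e^{-2p^2d}=2e^{-\sqrt d/2}.\tag{11}$$

Outside this event, both oracles for $K_E$ answer the query $y$ exactly as they would for $B_2$. This is immediate for linear optimization, where we fix the answer to $y=0$ to be $0$. For membership, a point $y\in K_E$ with $|y|>1$ would satisfy $|y|<|y|^2\le\|y\|_E$, which implies the event in (11).

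Let $j$ be uniform on $[d]$. Let $\mathcal D'$ be the law of $\sqrt d\,e_j$, and let $\mathcal D_E$ be the law of $\sqrt d\,e_j\mathbf 1\{j\notin E\}$. Under $\mathcal D_E$, the second-moment matrix is at most the identity and $\langle u_E,x\rangle=0$. By convexity, Assumption 1 holds on $K_E$ with $\sigma=1$. With probability $1-o(1)$ we have $pd/2\le|E|\le\eta d$, and then $\mathcal D_E$ is within total variation distance $\eta$ of $\mathcal D'$.

Simulate the algorithm on samples from $\mathcal D'$, using the oracles for $B_2$. Its queries and its output $\hat\mu$ are independent of $E$. Put $z=\hat\mu-\mathbf 1/\sqrt d$. By (11) and a union bound, with probability $1-o(1)$ the simulation agrees with the true run and $|\langle u_E,z\rangle|\le|z|$.

The error relative to the mean of $\mathcal D_E$ is $z+\mathbf 1_E/\sqrt d$. Its norm is at least
$$\max\Big\{|z|-\sqrt\eta,\ \frac{|E|}{2pd}-|z|\Big\}\ge\frac18-\frac{\sqrt\eta}2\ge\frac1{10}$$
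for large $d$. Averaging over $E$ gives a fixed set $E$ with $|E|\le\eta d$ for which this happens with probability at least $0.9$. ∎
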